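# Robust Option Pricing with Many Strikes

Claude

*Autonomous unpublished manuscript*

## Abstract

DeMarzo, Kremer and Mansour bound the price of a single call option, assuming only that the stock has quadratic variation at most $Q$ and single-period returns at most $M$. We determine how much more can be obtained by trading several strikes together. Suppose that $n$ calls of one maturity are quoted, that $M\le\sqrt Q$, and let $N=\min\{n,1+\log_2(\sqrt Q/M)\}$. If no $k\ge3$ of the calls admit an arbitrage, then all $n$ admit none once the two bounds are relaxed to $O(Q(1+N/k))$ and $O(M)$. We construct quotes showing that the factor $1+N/k$ is optimal, and that for $k\le2$ and small $M/\sqrt Q$ no such factor exists. The results assume zero interest and quadratic variation bounds below an absolute constant. They concern arbitrages that work for any number of trading periods.

## 1 Introduction

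An options exchange lists calls with many strikes on the same stock and with the same maturity. If nothing is assumed about how the stock moves, it is easy to test such a list for arbitrage. The prices must be decreasing and convex in the strike, and must satisfy simple boundary conditions [4, 8]. Each condition involves at most three strikes, so an arbitrageur never needs more than three options.

DeMarzo, Kremer and Mansour [9] add two weak assumptions. The quadratic variation of the stock is at most a *budget* $Q$, and no single return exceeds $M$. They use an online trading algorithm to bound the price of each call separately. We ask what is lost by treating the calls separately, and how many must be combined to recover the loss.

Consider an example. A stock trades at \$100, and calls with strikes \$99, \$100 and \$101 cost \$6.50, \$6.00 and \$5.50. Buying the outer calls and selling two of the middle one costs nothing. These prices therefore say that the stock will not end between \$99 and \$101. That is possible if the stock can jump out of this range. However, a fairly priced stock that moves in very small steps has some chance of spending its whole budget inside the range. The portfolio must then have a positive price, and no bound on an individual call expresses this fact.

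We show that there is a whole hierarchy of such restrictions. Throughout, $0<M\le\sqrt Q$, since a larger $M$ imposes no constraint. Let
$$\Lambda=1+\log_2(\sqrt Q/M),\qquad N=\min\{n,\Lambda\},$$
where $n$ is the number of quoted calls. For budgets below an absolute constant, and arbitrages that work for every number of periods, we prove the following.

* **One or two strikes.** If $M$ is a small multiple of $\sqrt Q$, there are three quotes such that no two admit an arbitrage at budget $Q$, while the three together admit one at every budget up to an absolute constant (Theorem 8). Thus even the best possible single-option bounds lose an unbounded factor.
* **Three or more strikes.** If no $k\ge3$ of the quotes admit an arbitrage, then the whole list admits none with budget $O(Q(1+N/k))$ and return bound $O(M)$ (Theorem 4). The strikes may be placed arbitrarily.
* **Tightness.** The factor $1+N/k$ cannot be improved by more than a constant (Theorem 7).

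So $\Theta(N)$ strikes are necessary and sufficient to capture all arbitrage restrictions up to constant factors. When there is no bound on returns, three strikes suffice.

The proof has two parts. We first characterize, up to constants in $Q$ and $M$, the distributions of the final price that the two assumptions allow (Theorem 3). This requires an adversary strategy, which we call `sweep`. We then fill in the unquoted strikes, giving each the highest price compatible with its two neighboring quotes. For the resulting distribution the characterization splits into pieces, each of which can be checked on $k$ quotes.

Earlier work in this model prices one claim at a time. This includes the optimal single-call strategy [10], exotic options [11], and convergence to the Black-Scholes price as jumps become small [1, 2]. We know of no earlier result on the number of strikes needed under these assumptions. Related work in finance and probability, and the ideas we borrow from it, are reviewed in Appendix A.

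## 2 Model

There is a risk free asset with zero interest and a stock with price $S_t=e^{X_t}$, where $X_0=0$. Write $[X]_t=\sum_{i\le t}(X_i-X_{i-1})^2$. A *$(Q,M)$ path* of length $T$ has $[X]_T\le Q$ and $|X_t-X_{t-1}|\le M$ for all $t$. In [9] the bounds are placed on simple returns. For returns of size at most $1/2$ the two notions differ by at most a factor of two, so the choice affects only our constants.

A *quote* is a strike together with the price of the corresponding call. A trading algorithm may take long or short positions in the stock.

**No arbitrage.** Quotes admit a *$(Q,M)$ arbitrage* if there are a portfolio of the quoted calls and a $\gamma>0$ with the following property. For every $T$, some trading algorithm, together with the portfolio, makes a net profit of at least $\gamma$ on every $(Q,M)$ path of length $T$. Otherwise the quotes are *$(Q,M)$-consistent*. The bounds of [9] are of this type, since they do not depend on $T$.

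**Notation.** Let $s(x)=e^x-1$. A *law* is a probability measure $\mu$ on $\mathbb R$ with $\int s\,d\mu=0$. Its call and put prices at log-strike $x$ are
$$C_\mu(x)=\int(s(y)-s(x))^+\,\mu(dy),\qquad P_\mu(x)=C_\mu(x)+s(x).$$
We identify strikes with their logarithms, but the words convex, affine and slope always refer to the variable $s(x)$. Thus $C_\mu$ is convex, with right slope $-\mu(x,\infty)$ and left slope $-\mu[x,\infty)$.

The reflection $x\mapsto-x$ exchanges calls with puts and replaces $s$ by $1-e^{-x}$. Our arguments apply to both versions of $s$, so we often treat only one side. Both satisfy $s(x+\Delta)-s(x)=s'(x)s(\Delta)$. We write $a\lesssim b$ for $a=O(b)$ with an absolute constant.

A *$(Q,M)$ model* is a distribution on finitely many $(Q,M)$ paths of a common length under which $S_t$ is a martingale. A law is *$(Q,M)$-admissible* if it is a weak limit of laws of $X_T$ in such models. The following standard duality is proved in Appendix B.

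**Claim 1** *Let $\sqrt Q\le1/8$. The $(Q,M)$-admissible laws form a weakly compact set on which call prices are continuous. Finitely many quotes are $(Q,M)$-consistent if and only if some admissible law matches them all.*

## 3 An adversary strategy: `sweep`

A small budget restricts a law in two ways. The law cannot have a deep valley between two regions of large mass, and its tails cannot decay too slowly. We measure both effects scale by scale. A *scale* $\varepsilon$ is an integer power of $2$.

For an open interval $I=(a,b)$ let
$$\operatorname{out}_\mu(I)=\min\{\mu(-\infty,a],\ \mu[b,\infty)\},\qquad R_\mu(I)=\frac{\operatorname{out}_\mu(I)}{\mu(I)},$$
where $0/0=0$ and $c/0=\infty$ for $c>0$. Shrinking $I$ cannot decrease $R_\mu(I)$. For $\varepsilon\le|x|$ let
$$L_\mu(x,\varepsilon)=1+\ln\frac{C_\mu(x-\varepsilon)}{C_\mu(x)}\quad(x>0),\qquad L_\mu(x,\varepsilon)=1+\ln\frac{P_\mu(x+\varepsilon)}{P_\mu(x)}\quad(x<0).$$

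**Definition 2** *The two* valley sums *and the* tail sum *of $\mu$ at $x$ are*
$$\sum_{\varepsilon\ge M}\varepsilon^2\ln^+R_\mu\big((x,x+\varepsilon)\big),\qquad\sum_{\varepsilon\ge M}\varepsilon^2\ln^+R_\mu\big((x-\varepsilon,x)\big),\qquad\sum_{\varepsilon:\ M L_\mu(x,\varepsilon)\le\varepsilon\le|x|}\frac{\varepsilon^2}{L_\mu(x,\varepsilon)}.$$
*The tail sum is zero if the price in the denominator of $L_\mu$ is zero. Let $\Phi_M(\mu)$ be the supremum of these three sums over all $x$.*

The return bound enters through the ranges of summation. A valley narrower than $M$ can be jumped over. A tail that decays faster than $e^{-|x|/M}$ can be reached by drifting, at almost no cost in quadratic variation.

**Theorem 3** *There is an absolute constant $A\ge8$ such that the following holds for $0<M\le\sqrt Q\le1/A$.*

*(i) If $\mu$ is $(Q,M)$-admissible, then $\Phi_{AM}(\mu)\le AQ$. Moreover, $R_\mu(I)\le1$ whenever $|I|\ge A\sqrt Q$.*

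*(ii) If $\Phi_M(\mu)\le Q$, then $\mu$ is $(AQ,AM)$-admissible.*

The proof is in Appendix C. Part (ii) uses the following strategy.

**Strategy `sweep`.** The input is a law $\nu$ on a grid $\dots<y_{-1}<y_0\le0<y_1<\dots$, with call prices $C=C_\nu$. The log-price first makes a martingale jump from $0$ to $y_0$ or $y_1$. Let $c$ denote the call prices of its current law, so that initially $c\le C$.

The *walk* moves from $y_i$ to $y_{i-1}$ or $y_{i+1}$, with the probabilities that make $s$ a martingale. Let $\Pi$ be its transition operator. To *topple* a grid point $y$, we let the log-price, if it is at $y$, take one step of the walk with the largest probability that keeps $c(y)\le C(y)$. This replaces $c(y)$ by $\min\{C(y),\Pi c(y)\}$ and leaves $c$ unchanged at the other grid points. A *sweep* topples $y_0,y_1,y_{-1},y_2,y_{-2},\dots$ in this order.

A sweep can carry the price a long way outward, but it contains at most one inward step. We show that outward steps can be made almost free. The quadratic variation is then controlled by the number of sweeps.

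## 4 An upper bound on the gain from more strikes

**Theorem 4** *There is an absolute constant $B$ with the following property. Let $3\le k\le n$ and $0<M\le\sqrt Q$, and suppose that $Q'=BQ(1+N/k)\le1/B$. If every $k$ of $n$ given quotes are $(Q,M)$-consistent, then all $n$ are $(Q',BM)$-consistent.*

In this section admissible means $(Q,M)$-admissible. We start by showing that three call prices transfer a valley from one law to another.

**Lemma 5** *Let $I=(a,b)$ and $a\le u<z<y\le b$, with $y-z\le1$. Suppose that $C_{\mu'}(u)\le C_\mu(u)$, $C_{\mu'}(z)=C_\mu(z)$ and $C_{\mu'}(y)\le C_\mu(y)$. Then*
$$R_\mu(I)\le3R_{\mu'}(I')+2,\qquad\text{where } I'=\big(z,\tfrac{z+y}2\big).$$

**Proof:** Let $m=\mu(I)$ and $\tau=\mu(a,\infty)$. On $I$ the slopes of $C_\mu$ lie in $[-\tau,-\tau+m]$. Hence the chord of $C_{\mu'}$ over $[u,z]$ has slope at least $-\tau$, and its chord over $[z,y]$ has slope at most $-\tau+m$.

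The first fact gives $\mu'(z,\infty)\le\tau$, and so $\mu'(-\infty,z]\ge\mu(-\infty,a]$. Thus $\tau-\mu'(\cdot,\infty)$ is nonnegative and nondecreasing on $[z,y]$. By the second fact its average with respect to $ds$ is at most $m$. The right half of $[z,y]$ has at least a third of the $ds$-length, so $\mu'[\frac{z+y}2,\infty)\ge\tau-3m$.

It follows that $\mu'(I')\le3m$ and $\operatorname{out}_{\mu'}(I')\ge\operatorname{out}_\mu(I)-2m$. □

In particular $\ln^+R_\mu(I)\le\ln5+\ln^+R_{\mu'}(I')$.

### 4.1 Filling in the missing strikes

The quoted strikes divide the line into $n+1$ closed *gaps*, two of them unbounded. For $y$ in a gap $G$ define
$$C^*(y)=\max\{C_\mu(y):\ \mu\text{ is admissible and matches the quotes at the ends of }G\}.$$
The maximum exists by Claim 1. We will use the following consequence of the definition repeatedly: an admissible law that matches the ends of a gap has call prices at most $C^*$ on that gap.

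**Claim 6** *$C^*$ is the call price function of a law $\mu^*$ that matches all the quotes.*

**Proof:** The function $C^*$ agrees with the quotes. On each gap it is a maximum of convex functions with slopes in $[-1,0]$, so it is convex and continuous there. At a quoted strike, take an admissible law that matches this quote and its neighbors, which is possible since $k\ge3$. Its call prices lie below $C^*$ on both adjacent gaps and touch $C^*$ at the strike. Hence $C^*$ is convex everywhere.

Finally, $C^*\ge(-s)^+$. The uniform tail bound (2) in Appendix B gives $C^*(y)\to0$ as $y\to\infty$, and $C^*(y)+s(y)=o(e^y)$ as $y\to-\infty$. These properties characterize the call price functions of laws. □

### 4.2 Checking the sums on few quotes

**Proof of Theorem 4:** Let $M_1=16AM$. By Theorem 3(ii) and Claim 1, it suffices to prove that
$$\Phi_{M_1}(\mu^*)\lesssim Q(1+N/k).$$
Write $R^*$ and $L^*$ for the quantities associated with $\mu^*$.

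**One interval.** Let $I$ have length $\varepsilon\le1$. We claim that $R^*(I)\le3R_{\mu'}(I')+2$ for some admissible $\mu'$ and some interval $I'$ of length $\varepsilon/16$.

If one of the four open quarters of $I$ contains no quoted strike, let $u,z,y$ be its left end, midpoint and right end. Let $\mu'$ attain the maximum defining $C^*(z)$. Otherwise, choose quoted strikes $u,z,y$ in the first, second and fourth quarters, and let $\mu'$ match them. In both cases Lemma 5 proves the claim.

By Theorem 3(i), every term of a valley sum of $\mu^*$ with $M_1\le\varepsilon\le80A\sqrt Q$ is therefore $O(Q)$. Also $R^*\le5$ on intervals of length $16A\sqrt Q$. An interval $I$ of length at least $80A\sqrt Q$ contains five disjoint such intervals, each of mass at least $\operatorname{out}_{\mu^*}(I)/5$, so $R^*(I)\le1$.

Only the $O(\Lambda)$ scales in $[M_1,80A\sqrt Q]$ can thus contribute to a valley sum. We restrict attention to these scales, for which $\sum\varepsilon^2\lesssim Q$.

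**Inside a gap.** For every point $u$,
$$\sum_{\varepsilon:\ (u,u+\varepsilon/2)\text{ contains no quoted strike}}\varepsilon^2\ln^+R^*\big((u,u+\varepsilon/2)\big)\lesssim Q.\tag{1}$$
To see this, let $\varepsilon_0$ be the smallest scale in the sum, let $z=u+\varepsilon_0/4$, and let $\mu'$ attain $C^*(z)$. Lemma 5 with $y=u+\varepsilon/2$ bounds each logarithm by $\ln5+\ln^+R_{\mu'}((z,z+\varepsilon/8))$. Now apply Theorem 3(i) to $\mu'$ at $z$.

**Valley sums.** Fix $x$ and consider the intervals $(x,x+\varepsilon)$. Group the scales according to the gap that contains $x+\varepsilon$. There are $O(N)$ groups.

Each group contributes $O(Q)$. Indeed, let $u$ be the larger of $x$ and the left end of the gap. If $\varepsilon\ge2(u-x)$, then $(u,u+\varepsilon/2)$ lies both in the gap and in $(x,x+\varepsilon)$, so (1) applies. The group has at most one other scale. This settles the case $k=3$.

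Now let $k\ge4$. Let $z$ be the first quoted strike after $x$. (If there is none, (1) covers all the scales.) The scales $\varepsilon<2(z-x)$ are covered by (1) with $u=x$.

Take the remaining scales $\lfloor k/2\rfloor-1$ groups at a time. Choose an admissible $\mu'$ that matches the ends of the corresponding gaps and of the gap containing $[x,z]$. This uses at most $k$ quotes. Lemma 5 applies with $u=x$ and $y=x+\varepsilon$, and gives
$$\ln^+R^*\big((x,x+\varepsilon)\big)\le\ln5+\ln^+R_{\mu'}\big((z,z+\varepsilon/4)\big).$$
By Theorem 3(i) the whole batch contributes $O(Q)$. There are $O(1+N/k)$ batches.

**Tail sums.** Let $x>0$ and $C^*(x)>0$. Let $z$ be the last quoted strike not exceeding $x$, or $-\infty$ if there is none.

For the scales $\varepsilon<2(x-z)$, a law $\mu'$ attaining $C^*(x)$ satisfies
$$L_{\mu'}(x,\varepsilon/2)\le L^*(x,\varepsilon).$$
For $2(x-z)\le\varepsilon\le x$ we have $z\ge\varepsilon/2$ and $x-\varepsilon\le z-\varepsilon/2$. Any admissible $\mu'$ that matches the quote at $z$ and the ends of the gap containing $z-\varepsilon/2$ therefore satisfies
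$$L_{\mu'}(z,\varepsilon/2)\le L^*(x,\varepsilon).$$
In both cases, a term of the tail sum of $\mu^*$ with parameter $M_1$ is at most four times a term of the tail sum of $\mu'$ with parameter $AM$.

In particular each term is at most $4AQ$. A term that is present is at least $M_1\varepsilon$, so $\varepsilon\le Q/M$. The scales below $\sqrt Q$ contribute $O(Q)$, and only $O(\Lambda)$ scales remain.

The scales of the first kind use a single law $\mu'$. Group the others by the gap containing $z-\varepsilon/2$. There are $O(N)$ groups, and one admissible law serves $\lfloor(k-1)/2\rfloor$ of them at once. By Theorem 3(i), the sum is $O(Q(1+N/k))$. □

## 5 A matching lower bound

### 5.1 Nested valleys

The next theorem shows that Theorem 4 is tight. The loss persists even if the return bound is relaxed all the way to the geometric mean of $M$ and $\sqrt Q$.

**Theorem 7** *There is an absolute constant $B$ with the following property. Let $k\ge1$, $0<M\le\sqrt Q$, $N\ge Bk$ and $QN/k\le1/B$. Then there are $n$ quotes such that every $k$ of them are $(Q,M)$-consistent, but together they are not $(Q',M')$-consistent for*
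$$Q'=\frac{QN}{Bk},\qquad M'=M^{1/2}Q^{1/4}.$$

**Proof:** Let $\sigma$ be a scale with $c_0Q/(4k)\le\sigma^2\le c_0Q/k$, where $c_0$ is a small absolute constant. For $j\ge0$, *shell $j$* is the set
$$\{x:\ \sigma2^{-j-1}<|x-b|\le\sigma2^{-j}\}.$$
Let $\mu$ have density proportional to $\exp(-4^j)$ on shell $j$, and zero outside the shells. Choose the center $b$ so that $\int s\,d\mu=0$. Then $|b|\le\sigma$.

Let $J=\lfloor N/4\rfloor$. Quote the prices $C_\mu$ at $b$, at $b+\sigma2^{-j}$ for $0\le j\le J$, and at arbitrary further strikes, for a total of $n$.

*Any $k$ quotes are consistent.* Mark shell $0$ and each shell that contains one of the $k$ strikes. Consider a maximal run of unmarked shells, starting at index $j+1$. On each side of $b$ it forms an interval $U$ with none of the $k$ strikes in its interior. The $k$ prices depend on $\mu|_U$ only through its mass and its $s$-mean.

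The outermost shell of $U$ has constant density and carries at least half of the length and half of the mass of $U$. So the mean is at distance $\gtrsim|U|$ from both ends. We can therefore replace $\mu|_U$, keeping its mass and mean, by atoms at the two ends plus a constant density $\gtrsim\exp(-4^{j+1})/\sigma$.

Do this for every run, and call the result $\mu'$. On shell $i$ it has density $\gtrsim\exp(-4^{j(i)+1})/\sigma$, where $j(i)$ is the largest marked index not exceeding $i$.

An interval $I$ with $R_{\mu'}(I)>0$ lies in $[b-\sigma,b+\sigma]$. If its length is $\sigma2^{-i}$, then $i\ge-1$, and at least half of it lies in shells of index at most $i+1$. Hence $\ln^+R_{\mu'}(I)\lesssim i+2+4^{j(i+1)}$. Every valley sum is thus at most a constant times
$$\sigma^2\Big(1+\sum_{j\text{ marked}}\ \sum_{i\ge j-1}4^{j-i}\Big)\lesssim k\sigma^2.$$
The tail sums are $O(\sigma^2)$, since they involve only scales $\varepsilon\le2\sigma$. For small $c_0$ we get $\Phi_{M/A}(\mu')\le Q/A$. By Theorem 3(ii), $\mu'$ is $(Q,M)$-admissible.

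*The whole list is not consistent.* Let $\mu''$ match all the quotes, and let $z=b+\sigma2^{-J}$. For $1\le j<J$ we have $R_\mu((b,b+\sigma2^{-j}))\gtrsim\exp(4^j)$. Lemma 5 with $u=b$ and $y=b+\sigma2^{-j}$ gives
$$\ln^+R_{\mu''}\big((z,z+\sigma2^{-j-2})\big)\ge4^j-O(1).$$
These scales are all $\gtrsim\sqrt{Q/\Lambda}\,2^{-\Lambda/4}$, whereas $M'=\sqrt Q\,2^{-(\Lambda-1)/2}$. Since $\Lambda\ge B$ is large, they exceed $AM'$. Consequently
$$\Phi_{AM'}(\mu'')\gtrsim J\sigma^2\gtrsim QN/k.$$
For large $B$ this exceeds $AQ'$. By Theorem 3(i), $\mu''$ is not $(Q',M')$-admissible. □

### 5.2 One or two strikes

**Theorem 8** *There is an absolute constant $B$ with the following property. If $Q\le1/B$ and $0<M\le\sqrt Q/B$, there are three quotes such that every two are $(Q,M)$-consistent, but the three are not $(Q',\sqrt Q/B)$-consistent for any $Q'\in[Q,1/B]$.*

**Proof:** Here we use ordinary strikes $K$. Let $\sigma=c_0\sqrt Q$ and $h=c_0\sigma$, for a small absolute constant $c_0$. Suppose that $S_T$ has mean one, is supported on $[1-\sigma,1+\sigma]$, and has density at least $1/(4\sigma)$ there. Then $R(I)\lesssim\sigma/|I|$, and $R(I)=0$ unless $|I|\lesssim\sigma$. All the sums of Definition 2 are $O(\sigma^2)$, so this law is $(Q,M)$-admissible by Theorem 3(ii).

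Take the call prices of the uniform distribution on $[1-\sigma,1+\sigma]$ at $K=1-h,\,1,\,1+h$. Raise the middle price by $h^2/(4\sigma)$, which makes the three prices collinear.

The two outer quotes are matched by the uniform distribution. To match the middle quote and one outer quote, let $\ell(K)$ be the affine function equal to $h^2/(4\sigma)$ at $1$ and to zero at that outer strike. Add $\ell\chi$ to the call price function, where $\chi$ is a smooth cutoff at scale $\sigma$ that equals one on $[1-h,1+h]$ and is supported in $(1-\sigma,1+\sigma)$. This preserves the mass and the mean, and changes the density by $(\ell\chi)''=O(h/\sigma^2)$. For small $c_0$ the density remains at least $1/(4\sigma)$. So every pair is consistent.

A law matching all three quotes has no mass in $(1-h,1+h)$ and positive mass on both sides. It has $R=\infty$ on an interval of length $\gtrsim\sqrt Q$, which Theorem 3(i) rules out for large $B$. □

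We have not optimized the constants. The proofs do not cover a fixed number of periods, large budgets, or the lower bound on quadratic variation that [9] also considers.

## A Literature review: Finance and probability

Carr and Madan [4] and Davis and Hobson [8] describe the arbitrage-free lists of call prices when paths are unrestricted. Cox and Wang [7] and Hobson and Klimmek [12] start from call prices at all strikes and bound the prices of claims on realized variance.

Two works give conditions related to Theorem 3. For continuous paths, a bound on quadratic variation corresponds to a Skorokhod embedding in bounded time. Ankirchner, Hobson and Strack [3] give separate necessary and sufficient conditions for such an embedding. Their necessary condition limits the depth of a valley one scale at a time, using the chance that the process stays in a small interval. Our valley argument chains estimates of that kind across scales. For martingales with no separate bound on jumps, Stolyarov, Vasyunin, Zatitskiy and Zlotnikov [15] show that a bounded square function forces the quantile function into BMO, and they find the sharp exponential tail bound. Neither work treats a finite list of quotes.

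The strategy `sweep` is a discrete form of Root's embedding [14], in its formulation as an obstacle problem [7]. Toppling comes from the divisible sandpile [13], and the time reversal in Lemma 12 follows [6]. Letting the price drift under the threat of a jump is a known device; see [12]. The exponential supermartingale below is the second-order inequality behind the algorithms of [5, 9].

## B Proofs from Section 2

**Lemma 9** *Suppose that $s(X_t)$ is a martingale and that the increments of $X$ are at most $M\le1/4$ in size. If $1\le|\theta|\le1/(4M)$, then $\exp(\theta X_t-3\theta^2[X]_t)$ is a supermartingale.*

*Consequently, let $\rho$ be a stopping time and $0<v\le r/6$. Given the past at $\rho$, the probability that $X$ moves a distance $r$ from $X_\rho$ while $[X]$ grows by at most $v$ is at most*
$$2\exp\Big(-\min\Big\{\frac{r^2}{12v},\frac r{8M}\Big\}\Big).$$

**Proof:** For $|\Delta|\le M$ we have $|s(\Delta)-\Delta|\le\Delta^2$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, it follows that $\exp(\theta\Delta-3\theta^2\Delta^2)\le1+\theta s(\Delta)$. For an increment $\Delta$ of $X$, the right side has conditional mean one. The second statement is the maximal inequality with $\pm\theta=\min\{r/(6v),1/(4M)\}$. □

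Taking $\pm\theta=1/(4\sqrt Q)$ shows that in a $(Q,M)$ model with $\sqrt Q\le1/8$, for every stopping time $\rho\le T$,
$$\mathbb E\Big[\exp\Big(\frac{|X_T-X_\rho|}{4\sqrt Q}\Big)\ \Big|\ \mathcal F_\rho\Big]\le3.\tag{2}$$

**Proof of Claim 1:** With $\rho=0$, (2) gives tightness and uniform integrability of $S_T$. This proves compactness and continuity. If an admissible law matches the quotes, then taking expectations in models that approximate it rules out an arbitrage.

Conversely, suppose that no admissible law matches the quotes. Mixtures of models are models, so the set of attainable price vectors is convex and compact. By separation, some portfolio has net payoff $f(S_T)$ with $\mathbb Ef(S_T)\ge\gamma>0$ in every model.

Let $V_t(S,u)$ be the infimum of the expected value of $f$ over $t$-period models that start at $S$ with budget $u$. Then $V_{t+1}(S,u)\le\mathbb E\,V_t(Se^\Delta,u-\Delta^2)$ for every permitted random increment $\Delta$ that takes at most two values and has $\mathbb Ee^\Delta=1$. Hence there is a number $a$ such that
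$$V_t(Se^\Delta,u-\Delta^2)+a(e^\Delta-1)\ge V_{t+1}(S,u)$$
for all permitted $\Delta$. Holding $a$ dollars of stock in this state, and summing over the periods, gives a profit of at least $V_T(1,Q)\ge\gamma$. □

## C Proofs from Section 3

In both parts $Q$ is below an absolute constant, which is chosen last.

### C.1 Proof of Theorem 3(i)

First let $\mu$ be the law of $X_T$ in a model, and let $H$ be a large absolute constant. We bound $\Phi_{HM}(\mu)$.

**Tail sums.** Fix $x>0$ with $C_\mu(x)>0$. The scales below $H\sqrt Q$ contribute $O(Q)$. Consider a scale with $H\sqrt Q\le\varepsilon\le x$ and $\varepsilon\ge HML$, where $L=L_\mu(x,\varepsilon)$.

Let $\rho_\varepsilon$ be the first time that $X\ge x-\varepsilon/2$. By Jensen's inequality,
$$\Pr(\rho_\varepsilon\le T)\le\frac{C_\mu(x-\varepsilon)}{s(x-\varepsilon/2)-s(x-\varepsilon)}\lesssim\frac{e^{L+\varepsilon}C_\mu(x)}{\varepsilon s'(x)}.$$
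Let $v_\varepsilon=\min\{4Q,\varepsilon^2/(HL)\}$. Let $F$ be the event that $\rho_{\varepsilon/2}\le T$ and that $[X]$ grows by at most $v_\varepsilon$ between $\rho_\varepsilon$ and $\rho_{\varepsilon/2}$. Between these times $X$ rises by at least $\varepsilon/8$. Both $\varepsilon^2/v_\varepsilon$ and $\varepsilon/M$ are at least $\max\{HL,\varepsilon/\sqrt Q\}$. So Lemma 9 gives, for an absolute $c_1>0$,
$$\Pr(F)\le2\Pr(\rho_\varepsilon\le T)\exp\big(-c_1HL-c_1\varepsilon/\sqrt Q\big).$$

Let $W=(s(X_T)-s(x))^+$. On $F$ we have $X_{\rho_{\varepsilon/2}}\le x$, so (2) gives $\mathbb E[W;F]\lesssim\sqrt Q\,s'(x)\Pr(F)$. Combining these bounds, for large $H$ and small $Q$,
$$\mathbb E[W;F]\le C_\mu(x)/2=\mathbb EW/2.$$

Now reweight the model by $W/\mathbb EW$. Under the new measure, $[X]$ grows by more than $v_\varepsilon$ between $\rho_\varepsilon$ and $\rho_{\varepsilon/2}$ with probability at least $1/2$. These time intervals are disjoint for different scales, so $\sum v_\varepsilon\le2Q$. In particular no $v_\varepsilon$ equals $4Q$, and $\sum\varepsilon^2/L\le2HQ$.

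**Long intervals.** The *core* of an interval is the set of points within $M$ of its midpoint. A path cannot cross the midpoint without visiting the core. Hence, for one of the two sides of $I$, every path that ends beyond that side visits the core.

If $|I|=H\sqrt Q$, then by Lemma 9 a path that visits the core ends in $I$ with conditional probability at least $1/2$. Thus $\operatorname{out}_\mu(I)\le\mu(I)$. So $R_\mu\le1$ on all intervals of at least this length.

**Valley sums.** Fix $x$, let $I(\varepsilon)=(x,x+\varepsilon)$, and consider the scales in $[HM,H\sqrt Q]$. Continue the process after time $T$ with martingale steps $\pm M$.

There is an absolute $p\in(0,1)$ with the following property. Starting in the core of $I(\varepsilon)$, for any $j\ge0$ and any scale $\varepsilon'\in[HM,\varepsilon]$, with conditional probability at least $p^{j+1}$ the process gains quadratic variation at least $jp\varepsilon^2$ and then reaches the core of $I(\varepsilon')$, all without leaving $I(\varepsilon)$.

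To see this, let $z$ be the midpoint of $I(\varepsilon)$. In one *round* the process reaches $z+\varepsilon/8$ before $z-\varepsilon/4$, and then returns to the core before reaching $z+\varepsilon/4$. By optional stopping, each leg has conditional probability at least $1/10$. For small $p$ and large $H$, Lemma 9 shows that the first leg is completed with quadratic variation at most $p\varepsilon^2$ with probability at most $1/200$. So a round gaining $p\varepsilon^2$ has probability at least $1/200\ge p$. After $j$ rounds, the process reaches the core of $I(\varepsilon')$ before $z+\varepsilon/4$ with probability at least $1/10$.

Let $\Gamma=2/p^2$. The scales with $R_\mu(I(\varepsilon))\le\Gamma$ contribute $O(Q)$. If there are others, let $\varepsilon_1$ be the largest. Set $m_0=\operatorname{out}_\mu(I(\varepsilon_1))$ and $m_i=\mu(I(\varepsilon_i))$ for $i\ge1$. Here $\varepsilon_{i+1}$ is the largest scale in $[HM,\varepsilon_i)$ whose interval has mass less than $m_i/\Gamma$, as long as there is one.

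Let $j_i$ be the largest integer with $p^{j_i+1}m_{i-1}\ge2m_i$. Then $j_i\ge1$ and $j_i\gtrsim\ln(m_{i-1}/m_i)$. We show by induction that, with probability at least $m_{i-1}$, the process visits the core of $I(\varepsilon_i)$ by time $T$ having gained quadratic variation at least $\sum_{l<i}j_lp\varepsilon_l^2$.

For $i=1$ this is the remark about cores. From there, with total probability at least $2m_i$, the continued process gains a further $j_ip\varepsilon_i^2$ and reaches the next core inside $I(\varepsilon_i)$. At the last index we use the same core again. If this is completed only after time $T$, then $X_T\in I(\varepsilon_i)$, an event of probability $m_i$. So it is completed by time $T$ with probability at least $m_i$.

If some $m_i$ were zero, the same argument would allow an arbitrarily large $j_i$, contradicting $[X]_T\le Q$. Hence all the $m_i$ are positive, and
$$\sum_i\varepsilon_i^2\ln(m_{i-1}/m_i)\lesssim Q.$$

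For a scale $\varepsilon\le\varepsilon_1$, let $i$ be the last index with $\varepsilon_i\ge\varepsilon$. Then $\mu(I(\varepsilon))\ge m_i/\Gamma$ and $\operatorname{out}_\mu(I(\varepsilon))\le m_0+m_1\le2m_0$. Therefore
$$\ln^+R_\mu(I(\varepsilon))\le\ln(2\Gamma)+\sum_{l:\ \varepsilon_l\ge\varepsilon}\ln(m_{l-1}/m_l).$$
Multiplying by $\varepsilon^2$ and summing over $\varepsilon$ bounds the valley sum by $O(Q)$.

**Limits.** Suppose that laws $\mu_j$ of models converge weakly to $\mu$. Call prices converge, so the tail bound passes to the limit with $2HM$ in place of $HM$. If the closure of $I'$ lies in $I$, the portmanteau theorem gives $R_\mu(I)\le\liminf_jR_{\mu_j}(I')$. This proves the statement about long intervals. For the valley sums, take any finite set of scales at least $2HM$, with smallest element $\varepsilon_0$, and use $I'=(x+\varepsilon_0/4,\ x+\varepsilon_0/4+\varepsilon/2)$. □

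### C.2 Proof of Theorem 3(ii)

Assume that $\Phi_M(\mu)\le Q$. Let $\delta=DM$ and $q=D\sqrt Q$, where the absolute constant $D\ge1$ is fixed after Lemma 10. Note that $\delta\le q$.

**Tails of $\mu$.** A scale in $[2\sqrt Q,4\sqrt Q)$ shows that $R_\mu\le2$ on every interval of length $4q$. Let $m$ be a median of $\mu$. For $x\ge m$ we get $\mu[x+4q,\infty)\le\frac23\mu(x,\infty)$. Integrating this geometric decay gives
$$C_\mu(x)\lesssim q\,s'(x)\,\mu(x,\infty)\qquad(x\ge m).$$
The symmetric bound holds for puts. Thus $|s(m)|=|P_\mu(m)-C_\mu(m)|\lesssim q\,s'(m)$. It follows that $|m|\lesssim q$ and $C_\mu(0)\lesssim q$.

**The grid.** Represent each cell $[j\delta,(j+1)\delta)$ by its barycenter under $\mu$ with respect to $s$, or by its midpoint if it has no mass. Merge two adjacent cells if their representatives are less than $\delta/2$ apart, and represent the union by its barycenter. No cell belongs to two such pairs. The resulting grid has spacings in $[\delta/2,3\delta]$.

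Let $X$ have law $\mu$, and let $\hat X$ be the representative of its cell. Then $|X-\hat X|\le2\delta$ and $\mathbb E[s(X)\mid\hat X]=s(\hat X)$. Let $\nu$ be the law of $\hat X$, and let $C=C_\nu$. We have
$$\tfrac12C_\mu(y+2\delta)\le C(y)\le C_\mu(y).\tag{3}$$
Splitting at $\max\{y+2\delta,m\}$ and using the bound on $C_\mu$ also gives
$$C(y)\lesssim q\,s'(y)\,\nu(y,\infty)\qquad\text{for }y\ge-O(q).\tag{4}$$

Each step of the walk goes in either direction with probability at least $1/10$. By optional stopping applied to $s^2$, the walk leaves an interval of length $\ell\in[\delta,1]$ in $O(\ell^2/\delta^2)$ expected steps. So, for an absolute $c_2>0$,
$$\Pr(\text{the walk stays in the interval for }j\text{ steps})\le2e^{-c_2j\delta^2/\ell^2}.\tag{5}$$

Run `sweep` with input $\nu$, and let $c_t$ denote the call prices after $t$ sweeps. The price makes finitely many steps in each sweep almost surely. All intermediate laws have call prices at most $C$, so they are uniformly integrable and $c_t$ is well defined.

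A grid point is a *contact point* once $c=C$ there. It remains one, and the price never leaves it afterwards. A price that fails to move when its position is toppled is at a contact point. The toppling rule and the order of a sweep give
$$c_{t+1}(y)\ge\Pi c_t(y)\quad\text{if }y\text{ is not a contact point after sweep }t+1,\tag{6}$$
$$c_t(y_i)\ge\min\{C(y_i),\ c_t(y_{i-1})/10\}\quad\text{for }t,i\ge1.\tag{7}$$
The mirror image of (7) holds for puts and $i\le-1$.

**Lemma 10** *There is an absolute constant $\kappa\ge2$, independent of $D$, with the following property. Suppose that $c_t(y)\ge\alpha$ and $3\delta\le\eta\le1/4$, and let $j=\lceil\kappa\eta^2/\delta^2\rceil$.*

*(a) Suppose that every grid point in $(y,y+3\eta)$ either has $C\ge\alpha$ or is not a contact point after sweep $t+j$. Then $c_{t+j}(y+\eta)\ge\alpha/\kappa$.*

*(b) If $\eta=3\delta$, $y\ge3\delta$, $t\ge1$ and $C(y+3\eta)\ge\alpha$, then already $c_t(y+\eta)\ge\alpha/\kappa$.*

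**Proof:** Call prices decrease in the strike, so it suffices to bound them at the first grid point $z\ge y+\eta$. Note that $z\le y+2\eta$.

For (a), (6) gives $\min\{c_{i+1},\alpha\}\ge\Pi\min\{c_i,\alpha\}$ at the grid points of $(y,y+3\eta)$, for $t\le i<t+j$. Hence $c_{t+j}(z)$ is at least $\alpha$ times the probability that the walk from $z$ leaves this interval downward within $j$ steps. By optional stopping and (5), this probability is at least $1/\kappa$ for large $\kappa$.

For (b), apply (7) at most $18$ times, starting from the last grid point not exceeding $y$. □

Fix $D=20\ln\kappa$. Let $w$ be a scale within a factor of two of a large absolute multiple of $q$. We first show that contact points soon appear everywhere.

**Lemma 11** *After $t_1=O(q^2/\delta^2)$ sweeps, every interval of length $40w$ contains a contact point.*

**Proof:** By reflection, it suffices to find a contact point in $(x-4w,x+11w)$ for each $x\ge8w$, within a number of sweeps that does not depend on $x$. If $C_\mu(x)=0$, the first grid point after $x$ will do. Otherwise write $L(\varepsilon)=L_\mu(x,\varepsilon)$.

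For every scale $\varepsilon\in[w,x]$, either $L(\varepsilon)>\varepsilon/M$ or $\varepsilon^2/L(\varepsilon)\le Q$. In both cases $L(\varepsilon)\ge\varepsilon/\sqrt Q$. Define
$$\eta(\varepsilon)=\max\Big\{3\delta,\ \max_{\varepsilon\le\varepsilon'\le x}\frac{D\varepsilon'}{L(\varepsilon')}\Big\}\in[3\delta,3q],\qquad g(\varepsilon)=\sum_{w\le\varepsilon'\le\varepsilon}\Big\lceil\frac{4\varepsilon'}{\eta(\varepsilon')}\Big\rceil,$$
where $\varepsilon'$ ranges over scales. Since $\eta$ is nonincreasing, $g(\varepsilon)\le10\varepsilon/\eta(\varepsilon)\le10L(\varepsilon)/D$.

Let $\alpha(\varepsilon)=2\kappa^{1+g(\varepsilon)}C_\mu(x)$. By the choice of $D$,
$$\alpha(\varepsilon)\le2\kappa\,e^{1-L(\varepsilon)/2}\,C_\mu(x-\varepsilon).\tag{8}$$
Since $L(\varepsilon)\ge w/\sqrt Q$, the choice of $w$ makes the coefficient in (8) smaller than any prescribed absolute constant.

Let $\varepsilon_1$ be the smallest scale with $8\varepsilon_1\ge x$. Initially $c_0(-4q)\ge-s(-4q)\ge q$. Apply Lemma 10(a) with $y=-4q$, $\eta=8q$ and $\alpha=\min\{q,C(20q)\}$. Since $C(20q)\lesssim q$, after $O(q^2/\delta^2)$ sweeps we have
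$$c(4q)\gtrsim C(20q)\ge\tfrac12C_\mu(x-\varepsilon_1).$$
By (8), it follows that $c(4q)\ge\alpha(\varepsilon_1)$.

We now push this lower bound to the right, treating the scales $\varepsilon=\varepsilon_1,\varepsilon_1/2,\dots,w$ in turn. At scale $\varepsilon$ we start with the bound $\alpha(\varepsilon)$ at a position at least $x-8\varepsilon$. We apply Lemma 10 with $\eta=\eta(\varepsilon)$ until the position is at least $x-4\varepsilon$.

This takes at most $\lceil4\varepsilon/\eta(\varepsilon)\rceil$ applications, each of which divides the bound by $\kappa$. The hypothesis of the lemma holds at each position $y<x-4\varepsilon$, because (3) and (8) give
$$C(y+3\eta)\ge\tfrac12C_\mu(x-\varepsilon)\ge\alpha(\varepsilon).$$
At the end we have $c(x-4w)\ge2\kappa C_\mu(x)$.

Scales with $\eta(\varepsilon)=3\delta$ use part (b) and need no further sweeps. Any other scale needs $O(\varepsilon\eta(\varepsilon)/\delta^2)$ sweeps. For such a scale, $\eta(\varepsilon)=D\varepsilon'/L(\varepsilon')$ for some $\varepsilon'\ge\varepsilon$ with $\varepsilon'>3ML(\varepsilon')$. This $\varepsilon'$ appears in the tail sum at $x$. Summing over these scales,
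$$\sum\varepsilon\,\eta(\varepsilon)\le\sum_{\varepsilon'\text{ in the tail sum}}\frac{D\varepsilon'}{L(\varepsilon')}\cdot2\varepsilon'\le2DQ.$$

Finally, suppose that $(x-4w,x+11w)$ still had no contact point after another $\lceil25\kappa w^2/\delta^2\rceil$ sweeps. Lemma 10(a) with $\eta=5w$ would give $c(x+w)\ge2C_\mu(x)>C(x+w)$. This contradicts $c\le C$. □

Next we bound the time needed to close the spaces between contact points. Fix a grid point $x$. For $t\ge t_1$, as long as $x$ is not a contact point, let $I_t$ be the open interval between the nearest contact points on its two sides. These intervals are nested and have length $O(q)$.

**Lemma 12** *Let $\ell=|I_t|$. If $x$ is not a contact point after sweep $t+j$, and $|I_{t+j}|\ge\ell/2$, then*
$$j\delta^2\lesssim\ell^2\big(1+\ln^+(q/\ell)+\ln^+R_\nu(I_{t+j})\big).$$

**Proof:** Write $J=I_{t+j}=(a,b)$. Suppose first that $\nu(J)=0$. Then $\nu$ has mass on both sides of $J$, since otherwise $C(x)=(-s(x))^+$ and $x$ would be a contact point. So $R_\nu(J)=\infty$ and there is nothing to prove.

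We may therefore assume that $\nu(J)>0$ and, by reflection, that $\nu[b,\infty)\le\nu(-\infty,a]$. Then $\nu[b,\infty)<1/2$, so $m<b+2\delta$. Hence (4) applies at $a$.

Let $j_0$ be a large absolute multiple of $\ell^2/\delta^2$, rounded up. We may assume that $j\ge2j_0$. Write $I'=I_{t+j_0}=(a',b')$.

*Step 1: $C(a')\lesssim C(a)$.* Assume that $a\ne a'$. Let $h$ be the affine function that agrees with $C$ at $a'$ and $b'$. By convexity, $h\le C$ outside $I'$. Since $0\le C(b')\le C(a')$ and $b'-a\ge\ell/2$, we have $h(a)\gtrsim C(a')$, and $|h|\lesssim C(a')$ on $I_t$.

Run the walk $Z$ from $a$. Stop it at the first $i\le j_0$ for which $Z_i$ is a contact point after sweep $t+j_0-i$. Let $F$ be the event that there is no such $i$. By (6), $c_{t+j_0-i}(Z_i)$ is a supermartingale until it is stopped. At the stopping point, $Z$ is outside $I'$ and $c=C\ge h$. Since $h(Z_i)$ is a martingale,
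$$C(a)\ge c_{t+j_0}(a)\ge h(a)-\mathbb E[h(Z_{j_0});F].$$
On $F$ the walk stays in $I_t$ for $j_0$ steps. By (5) and the choice of $j_0$, the last term is at most $h(a)/2$.

*Step 2: the price is unlikely to remain in $J$.* Moving probability $p$ from a grid point $y\in I'$ raises $c(y)$ by $\gtrsim p\,\delta s'(a)$. We always have $c(y)\le C(a')$, and $I'$ contains $O(\ell/\delta)$ grid points. Hence the expected number of steps ever taken from points of $I'$ is $\lesssim\ell C(a')/(\delta^2s'(a))$.

The ends of $I'$ are absorbing. So a price that is at a non-contact point of $I'$ after sweep $t+2j_0$ has stepped from a point of $I'$ in each of the previous $j_0$ sweeps. By Markov's inequality, Step 1 and (4), this event has probability
$$\lesssim\frac{C(a')}{\ell s'(a)}\lesssim\frac q\ell\,\nu(a,\infty).$$
To lie in $J$ after sweep $t+j$, the price must then make at least $j-2j_0$ further steps inside $I'$. Let $\nu'$ be its law after that sweep. By (5),
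$$\nu'(J)\lesssim\frac q\ell\,e^{-c_2j\delta^2/\ell^2}\,\nu(a,\infty).$$

*Step 3: $\nu(J)\le\nu'(J)$.* The function $C-c_{t+j}$ is nonnegative and vanishes at $a$ and $b$. Its one-sided slopes there give $\nu'(a,\infty)\ge\nu(a,\infty)$ and $\nu'[b,\infty)\le\nu[b,\infty)$. Subtracting proves the inequality.

Since $\nu(a,\infty)=\nu(J)(1+R_\nu(J))$, Steps 2 and 3 prove the lemma. □

**The number of sweeps.** Fix a scale $\varepsilon\ge4\delta$, and consider the sweeps $t\ge t_1$ with $4\varepsilon<|I_t|\le8\varepsilon$. At the last of them, one of the intervals
$$J^+_\varepsilon=(x+2\delta,\ x+2\delta+\varepsilon),\qquad J^-_\varepsilon=(x-2\delta-\varepsilon,\ x-2\delta)$$
lies in $I_t$ at distance at least $2\delta$ from its ends. Since $|X-\hat X|\le2\delta$, we get $R_\nu(I_t)\le\max_\pm R_\mu(J^\pm_\varepsilon)$. By Lemma 12, the number of these sweeps is at most a constant times
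$$\frac{\varepsilon^2}{\delta^2}\Big(1+\ln^+\frac q\varepsilon+\ln^+R_\mu(J^+_\varepsilon)+\ln^+R_\mu(J^-_\varepsilon)\Big).$$
Sum over $\varepsilon\lesssim q$, and use the valley sums at $x\pm2\delta$. The total is $O(q^2/\delta^2)$, uniformly in $x$. So after $t_2=O(q^2/\delta^2)$ sweeps, consecutive contact points are at most $32\delta$ apart.

**The last two jumps.** Strassen's theorem [16] states that two distributions with the same finite mean, whose call prices are ordered, are the marginals of a one-step martingale. Since $c_{t_2}\le C$, one martingale jump takes the current law to $\nu$. At a contact point Jensen's inequality is an equality, so the jump does not cross any contact point. Its size is therefore at most $32\delta$. A second jump, of size at most $2\delta$, takes $\hat X$ to $X$.

**The quadratic variation.** An inward step lands on a point that has already been toppled in the current sweep. So each sweep has at most one inward step and at most one step from $y_0$. All its other steps are outward.

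Implement the $i$-th step of the path from a point other than $y_0$ as follows. Divide the spacing on the outward side into $2^i$ equal pieces. In each period the log-price either advances by one piece or jumps to the inward neighbor, with martingale probabilities. The step still ends at the two neighbors with the correct probabilities. The advances contribute at most $\sum_i9\delta^22^{-i}=9\delta^2$ to the quadratic variation of the whole path. Each inward jump has size at most $6\delta$.

Thus every path has quadratic variation $O(\delta^2(t_2+1))=O(Q)$ and increments of size $O(M)$. The process ends almost surely, with law $\mu$. Stop it after $T$ moves, and replace the last jump by its conditional expectation over a finite partition of the cell. This gives $(AQ,AM)$ models whose laws converge weakly to $\mu$ as $T\to\infty$ and the partitions are refined. □
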